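# Second-Order Online Kernel Learning in Time Nearly Linear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for online kernel learning (OKL) have small regret but expensive updates. PROS-N-KONS lowers their cost with a Nyström embedding, and its regret bound is multiplied by the size of that embedding. Later methods restore the optimal regret with larger embeddings. When the eigenvalues of the kernel decay as $i^{-p}$, the optimal regret and the effective dimension are both of order $d=T^{1/(p+1)}$, and these methods need time $d^{4p/(p-1)}$ per round. We propose ML-KONS, which rarely evaluates its predictor and instead estimates it from a hierarchy of sparse copies. For smooth and strongly convex scalar losses, including the squared and logistic losses, it has expected regret $\mathcal O(d)$ against an adversary that sees its entire past. Its amortized time per round, all arithmetic included, is $\widetilde{\mathcal O}(d)$ for $p\ge2$ and $\widetilde{\mathcal O}(d^{1+p(2-p)/2})$ for $1\le p\le2$. We also prove that this regret requires $\Omega(d+d^{1+p(2-p)/(1+p)})$ kernel evaluations per round. Against such an adversary, optimal regret in nearly linear time is therefore possible if and only if $p\ge2$.

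## 1 Introduction

In *online kernel learning* (OKL), a learner makes $T$ successive predictions and competes with a function $\mathbf w$ in a *reproducing kernel Hilbert space* (RKHS). For losses with curvature, the *kernelized online Newton step* (KONS) [3] has regret $\mathcal O(\alpha\|\mathbf w\|^2+d_{\rm eff}(\alpha)\log T)$, where $d_{\rm eff}(\alpha)$ is the effective dimension at regularization $\alpha$. It keeps every point as a *support vector* (SV) and spends $\mathcal O(t^2)$ time in round $t$.

Calandriello, Lazaric and Valko [2] reduce this time to $\widetilde{\mathcal O}(d_{\rm eff}(\gamma)^2)$, for a parameter $\gamma\le\alpha$. Their main theorem bounds the regret of their algorithm, PROS-N-KONS, by
$$\widetilde{\mathcal O}\Big(d_{\rm eff}(\gamma)\big(\alpha\|\mathbf w\|^2+d_{\rm eff}(\alpha)\big)+T\gamma/\alpha\Big).\tag{1}$$
Restarts cause the factor $d_{\rm eff}(\gamma)$. The last term forces $\gamma\ll\alpha$, so the embedding is much larger than $d_{\rm eff}(\alpha)$. Each round then costs the square of the embedding size.

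**Contributions** We introduce multilevel KONS (ML-KONS), which addresses all three losses for smooth and strongly convex scalar losses. Its expected regret obeys Eq. 1 without the factor $d_{\rm eff}(\gamma)$ (Thm. 1). Under eigenvalue decay of degree $p\ge2$, it attains the minimax regret in amortized time nearly *linear* in $d_{\rm eff}(\alpha)$, and for every $p\ge1$ the exponent is at most $3/2$ (Thm. 2). We show that the threshold $p=2$ is exact, that our time is optimal up to logarithms for $p=1$ and for all $p\ge2$, and that smoothness is necessary (Thm. 3).

The main new ingredient is a deliberate *overshoot*. Adding the errors of sparse copies of the predictor to the prediction produces negative regret, which pays for the variance of using those copies in place of the predictor.

**Related work** For the squared loss, Jézéquel et al. [11] and Li and Liao [12] remove the restarts and reach the optimal regret. To our knowledge, theirs are the best published trade-offs for general kernels, and Tab. 1 compares them with ours.

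We borrow several tools. Sampling the Hessian comes from SKETCHED-KONS [3] and online row sampling [5], and coarse-to-fine leverage estimation comes from BLESS [14]. Our prediction is a randomized telescoping sum [13], and the copies make randomized Kaczmarz steps [16]. Unbiased removal of SVs appears in [19], and halving along a merge tree appears in kernel thinning [7, 15]. For $p<4$ we use the solver of Dereziński and Sidford [6]. Kernels with hidden clusters were used for batch lower bounds in [4, 8], and we add to them an adversary that cancels the learner's bets.

## 2 Background

**Notation** Bold letters denote vectors and matrices, and $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$. We write $\mathrm{clip}_C$ for the projection onto $[-C,C]$ and set $\Lambda=\ln T$. The horizon $T$ is known and larger than a constant. The constants in the assumptions below are hidden by $\mathcal O$, and $\widetilde{\mathcal O}$ also hides powers of $\Lambda$.

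**Kernels** The kernel is $\mathcal K(\mathbf x,\mathbf x')=\varphi(\mathbf x)^\top\varphi(\mathbf x')$, with $\|\varphi(\mathbf x)\|\le1$. We set $\boldsymbol\phi_t=\varphi(\mathbf x_t)$ and let $\mathbf K_T$ be the Gram matrix of the $T$ inputs. The learner accesses the kernel only by evaluating it at points it has received. An evaluation, an operation on real numbers and a random draw each take unit time.

**Online kernel learning** At the start of round $t$, the adversary fixes $\mathbf x_t$ and a loss $\ell_t$. It may use everything that happened earlier, *including the learner's earlier random choices and kernel queries*. The learner sees $\mathbf x_t$, predicts $\widehat y_t$, and then observes $\ell_t$. A comparator is a fixed $\mathbf w$ with $|\boldsymbol\phi_t^\top\mathbf w|\le C$ for all $t$ almost surely. The regret is $R_T(\mathbf w)=\sum_t\ell_t(\widehat y_t)-\ell_t(\boldsymbol\phi_t^\top\mathbf w)$.

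**Assumption 1** (Scalar Lipschitz). *Each $\ell_t$ is differentiable on $[-2C,2C]$, with $|\ell_t'|\le L$.*

**Assumption 2** (Curvature). *There are $0<s\le1/2$ and $H$ such that $s(z-z')\le\ell_t'(z)-\ell_t'(z')\le H(z-z')$ for all $z\ge z'$ in $[-2C,2C]$.*

The squared and logistic losses with bounded labels satisfy both assumptions. Asm. 2 concerns the scalar prediction only. It implies the directional curvature assumed in [2, 10], namely
$$\ell_t(z')\ge\ell_t(z)+\ell_t'(z)(z'-z)+\tfrac\sigma2\ell_t'(z)^2(z'-z)^2,\tag{2}$$
with $\sigma=s/L^2$.

**Effective dimension** For $n$ points with Gram matrix $\mathbf K$, let $d_{\rm eff}(\lambda)=\operatorname{Tr}\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$. Our running times use the following condition.

**Assumption 3** (Capacity). *There are $p\ge1$ and $c_0$ such that $d_{\rm eff}(\lambda)\le c_0(n/\lambda)^{1/p}$ for all $\lambda>0$, all $n$, and all sequences of $n$ points.*

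Every bounded kernel satisfies it with $p=1$. Sobolev kernels of order $\beta>D/2$ on $[0,1]^D$ satisfy it with $p=2\beta/D$ [1].

Let $\boldsymbol\Sigma=\sum_i\omega_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$, with weights $\omega_i\ge0$ summing to $\Omega$. Repeating points and using continuity gives $\operatorname{Tr}\boldsymbol\Sigma(\boldsymbol\Sigma+\lambda\mathbf I)^{-1}\le c_0(\Omega/\lambda)^{1/p}$. Integrating against $\mathrm d\lambda/\lambda$ over $[1,\infty)$ then gives
$$\ln\det(\mathbf I+\boldsymbol\Sigma)\le pc_0\,\Omega^{1/p}.\tag{3}$$
Throughout, $d=T^{1/(p+1)}$. This is the order of the minimax regret over the unit ball (see [11]), and of the bound on $d_{\rm eff}(\alpha)$ at the optimal regularization $\alpha=d$.

**Linear systems** We use the following solver as a black box.

**Proposition 1** ([6, Thm. 4], with $k=1$). *Fix $\beta>1/4$. Let $\mathbf M$ be an $m\times m$ positive definite matrix whose eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ satisfy $\frac1m\sum_i(\lambda_i/\lambda_m)^\beta=\mathcal O(1)$. Given $\mathbf y$ and $\epsilon=1/\mathrm{poly}(m)$, a randomized algorithm runs in time $m^2\,\mathrm{polylog}(m)$ and, with high probability, returns $\mathbf u$ with $\|\mathbf u-\mathbf M^{-1}\mathbf y\|_{\mathbf M}\le\epsilon\|\mathbf M^{-1}\mathbf y\|_{\mathbf M}$.*

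## 3 The ML-KONS algorithm

A small example shows why embeddings are expensive. Let the inputs fall into $N\ge d$ orthogonal classes of squared norm $N^{1-p}$, each with its own label $\pm1$. A unit-norm comparator predicts $\pm N^{-p/2}$ and gains about $TN^{-p/2}$ over predicting zero. This gain exceeds $d$ until $N\approx d^2$, so about $d^2$ directions matter.

The predictions themselves, however, are tiny. Suppose we compute them only with probability $(d/N)^p$ and reweight. The total variance is then $d$, and the expected cost per round is $N(d/N)^p\le d$. For a smooth loss, unbiased noise costs only its variance.

To use this on arbitrary sequences, ML-KONS maintains three objects.

- A sampled Hessian $\mathbf A=\alpha\mathbf M_0$, built by the sampler CASCADE of App. A. Given $\boldsymbol\phi_t$ and a uniform variable $U_t$, the sampler adds $\omega_t\boldsymbol\phi_t\boldsymbol\phi_t^\top$ to $\mathbf M_0$. The weight $\omega_t$ is usually zero.
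- A kernel expansion $\mathbf b$, which implicitly defines the Newton iterate $\boldsymbol\mu=\mathbf A^{-1}\mathbf b$. A *compressor* (App. C) shortens $\mathbf b$ by adding bounded perturbations $\boldsymbol\xi$, each with conditional mean zero. We write $V=\mathbb E\sum\|\boldsymbol\xi\|^2$ for their total variance.
- Sparse *trackers* $\mathbf v_0,\dots,\mathbf v_{J-1}$ of $\boldsymbol\mu$. Tracker $j$ is corrected at a rate proportional to $2^j$. By convention $\mathbf v_J=\boldsymbol\mu$.

> **Input:** $\alpha\ge1$, $0<\gamma\le1$, $1\le r\le\alpha$.
>
> Set $J=\lfloor\log_2r\rfloor+1$, $H'=H+L/C$ and $q_j=\min\{1,96H'J2^{-j}\}$. Start with $\mathbf b=\mathbf v_j=\mathbf 0$ and $\mathbf A=\alpha\mathbf I$. Start CASCADE with parameters $\lambda=2\alpha/s$ and $\gamma$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw independent $z_j\sim\mathrm{Bernoulli}(q_j)$. Skipping the terms with $z_j=0$, compute
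> $$\widetilde y_t=\boldsymbol\phi_t^\top\mathbf v_0+\sum_{j<J}\frac{z_j}{q_j}\Big(1+\frac{j+1}J\Big)\boldsymbol\phi_t^\top(\mathbf v_{j+1}-\mathbf v_j).$$
> 2. Predict $\widehat y_t=\mathrm{clip}_{2C}(\widetilde y_t)$. Set $g_t=\ell_t'(\widehat y_t)+\frac LC\big(\widehat y_t-\mathrm{clip}_C(\widehat y_t)\big)$.
> 3. Subtract $g_t\boldsymbol\phi_t$ from $\mathbf b$.
> 4. Draw $U_t$ uniformly in $(0,1]$ and let $\tau_t=\boldsymbol\phi_t^\top\mathbf A^{-1}\boldsymbol\phi_t$. For each $j<J$ with $U_t\le2^j\tau_t$, add $\tau_t^{-1}\boldsymbol\phi_t^\top(\boldsymbol\mu-\mathbf v_j)\,\mathbf A^{-1}\boldsymbol\phi_t$ to $\mathbf v_j$.
> 5. Pass $(\boldsymbol\phi_t,U_t)$ to CASCADE, so that $\mathbf A$ gains $\alpha\omega_t\boldsymbol\phi_t\boldsymbol\phi_t^\top$. Add $\alpha\omega_t\widehat y_t\boldsymbol\phi_t$ to $\mathbf b$. Add the resulting change of $\boldsymbol\mu$, a multiple of $\mathbf A^{-1}\boldsymbol\phi_t$, to every tracker.
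> 6. Run the compressor on $\mathbf b$.

Figure 1: ML-KONS

The conditional mean of $\widetilde y_t$ is $\boldsymbol\phi_t^\top\boldsymbol\mu+\frac1J\sum_{j<J}\boldsymbol\phi_t^\top(\boldsymbol\mu-\mathbf v_j)$. The second term is the overshoot.

**Computational complexity** Take $p\ge2$ and the parameters of Thm. 2. Tracker $j$ has $\mathcal O(2^jd)$ SVs and is evaluated with probability $\widetilde{\mathcal O}(2^{-j})$. The iterate $\boldsymbol\mu$ has $\widetilde{\mathcal O}(d^2)$ SVs and is evaluated in a fraction $\widetilde{\mathcal O}(1/d)$ of the rounds. The score $\tau_t$ is rarely computed, because cheap upper bounds usually settle the comparisons with $U_t$. App. D gives the full count.

## 4 Regret guarantees

The first bound makes no assumption on the spectrum.

**Theorem 1** (proof in App. B). *Under Asm. 1 and 2, for every kernel, adversary and comparator, ML-KONS satisfies*
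$$\mathbb E R_T(\mathbf w)\le\frac\alpha2\|\mathbf w\|^2+\frac{30L^2}s\,\mathbb E\ln\det\Big(\mathbf I+\frac s\alpha\mathbf K_T\Big)+\frac{5L^2T\gamma+V}\alpha.\tag{4}$$

**Remark (bound)** The log-determinant is at most $d_{\rm eff}(\alpha/s)\ln(e+esT/\alpha)$ [11, Prop. 2]. We have $V=0$ without compression, and $V=\mathcal O(T\gamma)$ with the compressor used below. Thus Eq. 4 has the terms of Eq. 1 without the factor $d_{\rm eff}(\gamma)$.

Our main result adds the running time.

**Theorem 2** (proof in App. D). *Under Asm. 1–3, run ML-KONS with $\alpha=d$, $\gamma=d^{1-p}$, $r=d^{\min\{1,p/2\}}$ and the compressor of App. C. For every adversary and comparator,*
$$\mathbb E R_T(\mathbf w)=\mathcal O\big((1+\|\mathbf w\|^2)\,T^{1/(p+1)}\big).$$
*The expected total running time is $\widetilde{\mathcal O}(TQ)$, where*
$$Q=\begin{cases}d&\text{if }p\ge2,\\ d^{\,1+p(2-p)/2}&\text{if }1\le p\le2.\end{cases}$$

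| Algorithm | Regret | Time per round |
|---|---|---|
| KONS [3] | $d$ | $d^{2p+2}$ |
| PROS-N-KONS [2], tuned for regret | $d^{(3p+1)/(p+1)}$ | $d^{4p/(p+1)}$ |
| PKAWV [11], squared loss | $d$ | $d^{4p/(p-1)}$ |
| NONS-ALD [12], squared loss | $d$ | $d^{10+2/p}$ or more |
| **ML-KONS**, $p\ge2$ | $d$ | $d$ |
| **ML-KONS**, $1\le p\le2$ | $d$ | $d^{1+p(2-p)/2}$ |

Table 1: Guarantees for $\|\mathbf w\|\le1$, with $d=T^{1/(p+1)}$ and logarithms omitted.

**Remark (regret comparison)** For $p=2$, the bound of [2] gives regret $T^{7/9}$ at cost $T^{8/9}$ per round. The bounds of [11, 12] reach the optimal regret $T^{1/3}$ at no saving over the exact cost $T^2$. ML-KONS reaches it at cost $T^{1/3}$. The earlier bounds hold with high probability or surely, and they involve only the spectrum of the observed sequence. Thm. 2 holds in expectation, its time is amortized, and Asm. 3 concerns all sequences.

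**Remark (directional curvature only)** Suppose that the losses are only Lipschitz and satisfy Eq. 2 on $[-C,C]$, as in [2]. A variant without trackers keeps the regret of Thm. 2 in time $\widetilde{\mathcal O}(d^2)$ per round (App. D). The next section shows that this class of losses permits nothing faster.

## 5 Lower bounds

The lower bounds count kernel evaluations only. The learner has unlimited memory and arithmetic.

**Theorem 3** (proof in App. E). *Fix $p\ge1$ and $\kappa\ge1$. Suppose that a learner has expected regret at most $\kappa d$ for every kernel satisfying Asm. 3 with $c_0=1$, every $\|\mathbf w\|\le1$, and every adversary using a given class of losses. Let $W$ be its worst-case expected number of kernel evaluations.*

1. *For the squared loss with labels $\pm1$, we have $W/T=\Omega\big(d+d^{\,1+p(2-p)/(1+p)}\big)$.*
2. *For the losses satisfying Asm. 1 and only the lower bound in Asm. 2, with $C=1$, $L=8$ and $s=1/2$, we have $W/T=\Omega(d^2)$.*

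**Remark (tightness)** Thms. 2 and 3 match up to logarithms for $p\ge2$. They also match for $p=1$, where the total cost is $\widetilde\Theta(T^{7/4})$. For $1<p<2$, both exponents lie strictly between $1$ and $3/2$, but they differ. The superlinear lower bound uses the adversary's knowledge of past queries, and we do not claim it for oblivious sequences.

## 6 Conclusions

ML-KONS attains the minimax regret of second-order OKL in amortized time nearly linear in the effective dimension whenever $p\ge2$. Against an adversary that sees the learner's past, no algorithm can do so for $p<2$. The exact exponent for $1<p<2$ and a high-probability version of Thm. 2 remain open. We have not optimized the memory or the logarithmic factors, which are large, and we make no empirical claims.

## A CASCADE: Coarse-to-fine row sampling

For $p=1$ we take $\gamma=1$ and never sample, so that $\mathbf M_0=\mathbf I$. Part (a) of Lemma 1 is then trivial, and no time is spent.

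Now let $p>1$. Set $N=\gamma^{-1/(p-1)}$ and, for $0\le k\le\bar k=\lceil\log_2N\rceil$,
$$N_k=2^{-k}N,\qquad\gamma_k=N_k^{1-p},\qquad\lambda_k=2^{pk}\lambda.$$
The sampler keeps dictionaries $\mathcal I_k$, initially empty, which define
$$\mathbf M_k=\mathbf I+\sum_{i\ge k}\sum_{t\in\mathcal I_i}\boldsymbol\phi_t\boldsymbol\phi_t^\top/\rho_{t,i}.$$
Here $\rho_{t,k}=\boldsymbol\phi_t^\top\mathbf M_k^{-1}\boldsymbol\phi_t$ is taken when point $t$ arrives, before any insertion. Point $t$ enters $\mathcal I_k$ if $\rho_{t,k}\ge\gamma_k$ and $U_t\le\rho_{t,k}/\lambda_k$. Its weight $\omega_t$ is the sum of $1/\rho_{t,k}$ over the levels it enters. We write $\rho_t=\rho_{t,0}$ and note that $\rho_{t,0}\le\dots\le\rho_{t,\bar k}\le1$.

**Lemma 1.** *Consider an adaptive stream of at most $m$ points, with Gram matrix $\mathbf K$.*

*(a) Given everything before $U_t$, the mean of $\omega_t$ is at most $2/\lambda$. Moreover,*
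$$\mathbb E\sum_t\min\{\rho_t,\lambda\}\le m\gamma+\lambda\,\mathbb E|\mathcal I_0|,\qquad\mathbb E|\mathcal I_0|\le3\,\mathbb E\ln\det(\mathbf I+2\mathbf K/\lambda).$$

*(b) Under Asm. 3, $|\mathcal I_k|=\mathcal O(N_k)$ surely.*

*(c) Assume also that $\lambda=\mathcal O(mN^{-p})$, and let $0<\nu\le\lambda$. We can run the sampler, and obtain $\rho_t$ whenever $U_t\le\rho_t/\nu$, in expected time*
$$\widetilde{\mathcal O}\Big(N^3+m+m\max_{1\le x\le N}x^2\min\{1,x^{1-p}/\nu\}\Big).$$

**Proof of (a)** Let $\pi_{t,k}$ be the conditional probability that $t$ enters $\mathcal I_k$. Since $\pi_{t,k}\le\rho_{t,k}/\lambda_k$, the mean of $\omega_t$ is at most $\sum_k1/\lambda_k\le2/\lambda$. Also,
$$\min\{\rho_{t,k},\lambda_k\}\le\gamma_k+\lambda_k\pi_{t,k}.\tag{5}$$
Summing at $k=0$ gives the first inequality.

Each insertion into $\mathcal I_k$ at least doubles $\det\mathbf M_k$, so
$$|\mathcal I_k|\ln2\le\ln\det\mathbf M_k.\tag{6}$$
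Let $\mathbf C_t=\mathbf I+\frac2\lambda\sum_{i\le t}\boldsymbol\phi_i\boldsymbol\phi_i^\top$, and let $\mathbf C$ be its final value. By concavity of $\ln\det$ and $\mathbf C\succeq\mathbf C_t\succeq\mathbf I$,
$$\ln\det\mathbf M_0\le\ln\det\mathbf C+\operatorname{Tr}\mathbf C^{-1}(\mathbf M_0-\mathbf C)\le\ln\det\mathbf C+\sum_t\omega_t\boldsymbol\phi_t^\top\mathbf C_t^{-1}\boldsymbol\phi_t.$$
The operator $\mathbf C_t$ is determined before $U_t$, and $\frac2\lambda\boldsymbol\phi_t^\top\mathbf C_t^{-1}\boldsymbol\phi_t\le\ln(\det\mathbf C_t/\det\mathbf C_{t-1})$. Hence $\mathbb E\ln\det\mathbf M_0\le2\,\mathbb E\ln\det\mathbf C$. We conclude with Eq. 6 and $2/\ln2\le3$.

**Proof of (b)** Let $x=\max_k|\mathcal I_k|/N_k$, attained at level $k$. An entry of $\mathcal I_i$ has weight at most $N_i^{p-1}$, so the weights in $\mathbf M_k$ sum to at most $x\sum_{i\ge k}N_i^p\le2xN_k^p$. Eqs. 3 and 6 give $x\ln2\le pc_0(2x)^{1/p}$. Since $p>1$, we get $x=\mathcal O(1)$.

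**Proof of (c)** By the Woodbury identity and (b), $\mathbf M_k^{-1}$ is represented by the inverse of a matrix of order $\mathcal O(N_k)$. A score $\rho_{t,k}$ then costs $\mathcal O(N_k^2)$, and all updates of these inverses cost $\widetilde{\mathcal O}(N^3)$.

Compute the scores in the order $k=\bar k,\bar k-1,\dots$, and stop as soon as $\rho_{t,k}<\nu U_t$. If we stop, then $U_t>\rho_t/\nu$ and no level $i\le k$ inserts the point. Level $\bar k$ costs $\mathcal O(1)$. A level $k<\bar k$ is reached only if $U_t\le\rho_{t,k+1}/\nu$. By Eq. 5 and (b), the expected number of such points is at most
$$\nu^{-1}\big(m\gamma_{k+1}+\lambda_{k+1}\mathcal O(N_{k+1})\big)=\mathcal O(mN_k^{1-p}/\nu).$$
It is also at most $m$. Summing over the levels proves (c). ∎

## B Proof of Theorem 1: Regret analysis

We follow the potential
$$\Psi=\frac12\|\boldsymbol\mu-\mathbf w\|_{\mathbf A}^2+\frac1{2J}\sum_{j<J}\|\boldsymbol\mu-\mathbf v_j\|_{\mathbf A}^2,$$
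which is nonnegative and starts at $\frac\alpha2\|\mathbf w\|^2$. Fix a round, drop its index, and condition on the past, on $\mathbf x_t$ and on $\ell_t$. At the start of the round, define
$$f=\boldsymbol\phi^\top\mathbf w,\qquad e_j=\boldsymbol\phi^\top(\boldsymbol\mu-\mathbf v_j),\qquad\bar y=\boldsymbol\phi^\top\boldsymbol\mu+\frac1J\sum_{j<J}e_j,\qquad\mathcal E=\frac1{8J}\sum_{j<J}2^je_j^2.$$
Note that $e_J=0$, and that $2^j\tau\le r/\alpha\le1$ for $j<J$.

**Bounding the loss** Since $|f|\le C$, we have $(\widehat y-\mathrm{clip}_C\widehat y)(\widehat y-f)\ge0$. We also have $g(\widetilde y-\widehat y)\ge0$, because $g\ge0$ when $\widehat y=2C$ and $g\le0$ when $\widehat y=-2C$. Strong convexity therefore gives
$$\ell(\widehat y)-\ell(f)\le g(\widetilde y-f)-\frac s2(\widehat y-f)^2.\tag{7}$$

**Bounding the prediction noise** We have $\boldsymbol\phi^\top(\mathbf v_{j+1}-\mathbf v_j)=e_j-e_{j+1}$, so summation by parts gives $\mathbb E\widetilde y=\bar y$. The quantity $g$ is an $H'$-Lipschitz function of $\widetilde y$, and this function is fixed before the $z_j$ are drawn. Using $(1-q_j)/q_j\le2^j/(96H'J)$,
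$$\mathbb E\,g(\widetilde y-\bar y)\le H'\operatorname{Var}(\widetilde y)\le\frac4{96J}\sum_{j<J}2^j(e_j-e_{j+1})^2\le\frac{12}{96J}\sum_{j<J}2^je_j^2=\mathcal E.\tag{8}$$

**The gradient step** Step 3 moves $\boldsymbol\mu$ by $-g\mathbf A^{-1}\boldsymbol\phi$. It changes $\Psi$ by exactly
$$-g(\bar y-f)+g^2\tau,\tag{9}$$
and it turns $e_j$ into $e_j'=e_j-g\tau$.

**The tracker and Hessian steps** Condition also on the prediction. With probability $2^j\tau$, step 4 projects $\boldsymbol\mu-\mathbf v_j$ onto the hyperplane $\{\boldsymbol\phi^\top\mathbf u=0\}$ in the $\mathbf A$-norm. This lowers its squared norm by $e_j'^2/\tau$. The expected change of $\Psi$ is thus $-\frac1{2J}\sum_j2^je_j'^2$.

After step 5, the new iterate minimizes $\mathbf u\mapsto\|\mathbf u-\boldsymbol\mu\|_{\mathbf A}^2+\alpha\omega(\boldsymbol\phi^\top\mathbf u-\widehat y)^2$. This function is nonnegative, and its quadratic part is the new $\mathbf A$. Evaluating it at $\mathbf w$ shows that $\|\boldsymbol\mu-\mathbf w\|_{\mathbf A}^2$ grows by at most $\alpha\omega(f-\widehat y)^2$.

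Step 5 leaves each $\boldsymbol\mu-\mathbf v_j$ unchanged. Its inner product with $\boldsymbol\phi$ is $0$ or $e_j'$, so its squared norm grows by at most $\alpha\omega e_j'^2$.

By Lemma 1(a), $\mathbb E\,\alpha\omega\le s\le1/2$. Hence steps 4 and 5 together change $\Psi$, in expectation, by at most
$$\frac s2(\widehat y-f)^2-\frac1{4J}\sum_{j<J}2^je_j'^2\le\frac s2(\widehat y-f)^2-\mathcal E+\frac14g^2\tau.\tag{10}$$
The inequality uses $e_j'^2\ge e_j^2/2-g^2\tau^2$ and $2^j\tau\le1$.

**The compression step** A perturbation moves $\boldsymbol\mu$ by $\mathbf A^{-1}\boldsymbol\xi$. The cross terms have mean zero, so $\Psi$ grows in expectation by $\mathbb E\|\boldsymbol\xi\|_{\mathbf A^{-1}}^2\le\mathbb E\|\boldsymbol\xi\|^2/\alpha$.

**Bounding the regret** Add Eqs. 7–10. The terms $g(\bar y-f)$, $\mathcal E$ and $\frac s2(\widehat y-f)^2$ cancel. Since $|g|\le2L$, summing over the rounds gives
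$$\mathbb E R_T(\mathbf w)\le\frac\alpha2\|\mathbf w\|^2+5L^2\,\mathbb E\sum_t\tau_t+\frac V\alpha.$$
Finally, $\tau_t=\rho_t/\alpha$ and $\rho_t\le1\le\lambda$. Lemma 1(a) yields
$$\mathbb E\sum_t\tau_t\le\frac{T\gamma}\alpha+\frac6s\,\mathbb E\ln\det\Big(\mathbf I+\frac s\alpha\mathbf K_T\Big).\qquad∎$$

## C Unbiased compression

We use the parameters of Thm. 2 and set $n=rQ$. Thus $n=d^2$ for $p\ge2$ and $n=d^{1+3p/2-p^2/2}$ for $p\le2$. In both cases $d^2\le n\le T$. The compressor handles only the terms added in step 3, since step 5 adds just $\mathcal O(d)$ others.

**Lemma 2.** *Under Asm. 3, there is a compressor with $V=\mathcal O(T\gamma)$ that stores $\widetilde{\mathcal O}(n)$ SVs, makes $\widetilde{\mathcal O}(T)$ coefficient changes, and runs in expected total time $\widetilde{\mathcal O}(TQ)$.*

For $p=1$ we have $n=T$, and we do not compress. The other cases use *paired signs*: we split a set of even size into pairs, and give each pair the signs $(+,-)$ or $(-,+)$, uniformly and independently. For any vectors $\mathbf u_i$,
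$$\mathbb E\Big\|\sum_i\epsilon_i\mathbf u_i\Big\|^2\le2\sum_i\|\mathbf u_i\|^2.\tag{11}$$

### C.1 The case $1<p<4$

**The merge tree** Each round creates a list containing the single term $-g_t\boldsymbol\phi_t$. Let $\bar h=\min\{T,d^{1+p^2/2}\}$. Whenever two lists cover $h/2$ rounds each and $h\le\bar h$, we merge them. We then thin the result until its length is at most
$$B_h=\lceil\Lambda^{10}(h/\gamma)^{1/p}\rceil.$$
The merged list has at most $2B_h$ terms. Each thinning will remove a fraction at least $1/40$ of the terms, so 28 thinnings suffice.

**One thinning** Consider a list $\sum_{i\le m}a_i\boldsymbol\phi_i$ with $B_h<m\le h$. These inequalities imply $m^p>m/\gamma$, so $m>d$. Let $\mathbf G$ be the Gram matrix of the list, and set
$$c=\gamma m/h,\qquad\eta=\Lambda^{-4},\qquad\mathbf P=\mathbf G(\mathbf G+c\mathbf I)^{-1}.$$
We repeat the following attempt until it succeeds. All systems are solved by Prop. 1 with $\epsilon=T^{-2}$.

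1. For $\lceil2\log_2T\rceil$ independent standard Gaussian vectors $\boldsymbol\zeta$, compute $\mathbf P\boldsymbol\zeta=\boldsymbol\zeta-c(\mathbf G+c\mathbf I)^{-1}\boldsymbol\zeta$. Call $i$ *eligible* if every computed $|[\mathbf P\boldsymbol\zeta]_i|$ is at most $2\eta$ and $|a_i|\le4\|\mathbf a\|_1/m$.
2. Put each eligible index in a set $D$ independently with probability $1/4$. Drop one index if $|D|$ is odd. Fail unless $m/20\le|D|\le m/2$. Let $S=[m]\setminus D$.
3. Draw paired signs on $D$ and let $\mathbf z=\sum_{i\in D}\epsilon_ia_i\boldsymbol\phi_i$. Compute an approximate minimizer $\mathbf u$ of $F(\mathbf u)=\|\mathbf z-\sum_{i\in S}u_i\boldsymbol\phi_i\|^2+c\|\mathbf u\|^2$.
4. Succeed if $F(\mathbf u)\le400c\eta\|\mathbf a\|_1^2/m$ and $\big|\sum_{i\in D}\epsilon_i|a_i|\big|\le\|\mathbf a\|_1/\Lambda^2$.

After a success, we add $\boldsymbol\xi=\pm(\mathbf z-\sum_{i\in S}u_i\boldsymbol\phi_i)$ to the list, with a fresh fair sign. This perturbation has conditional mean zero, and it cancels $|D|/2\ge m/40$ terms.

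**Cost of an attempt** The choice of $B_h$ gives $(m/c)^{1/p}\le m/\Lambda^{10}$. If $\lambda_i$ is the $i$-th largest eigenvalue of $\mathbf G$, then $d_{\rm eff}(\lambda_i)\ge i/2$, so Asm. 3 gives $\lambda_i\le m(2c_0/i)^p$. Therefore
$$\sum_i\Big(\frac{\lambda_i+c}c\Big)^{1/p}\le m+2c_0(m/c)^{1/p}(1+\ln m)=\mathcal O(m).$$
The same holds for $\mathbf G_{SS}$, whose order is at least $m/2$. Since $1/p>1/4$ and $T=\mathrm{poly}(m)$, Prop. 1 applies to both regularized matrices. An attempt takes time $\widetilde{\mathcal O}(m^2)$.

With probability $1-o(1)$, all the solves succeed and the errors in step 1, which are at most $\epsilon\|\boldsymbol\zeta\|$, are below $\eta$. In that case $F(\mathbf u)-\min F\le\epsilon^2\|\mathbf z\|^2\le16c\eta\|\mathbf a\|_1^2/m$.

**Probability of success** The variable $[\mathbf P\boldsymbol\zeta]_i$ is a centered Gaussian with standard deviation $\|\mathbf P\mathbf e_i\|\ge P_{ii}$. If $P_{ii}>6\eta$, it lies in $[-3\eta,3\eta]$ with probability at most $1/2$. By a union bound, all eligible indices have $P_{ii}\le6\eta$ with probability $1-o(1)$.

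Next, $\sum_i\|\mathbf P\mathbf e_i\|^2\le\operatorname{Tr}\mathbf P\le c_0m/\Lambda^{10}$. The expected number of indices with $|[\mathbf P\boldsymbol\zeta]_i|>\eta$ for some $\boldsymbol\zeta$ is thus $\mathcal O(m/\Lambda)$. At most $m/4$ indices fail the test on $a_i$. With probability $1-o(1)$, at least $m/2$ indices are therefore eligible and step 2 does not fail.

Let $\boldsymbol\Sigma=\sum_{i\le m}\boldsymbol\phi_i\boldsymbol\phi_i^\top$, let $\boldsymbol\Sigma_S$ be the same sum over $S$, and let $\boldsymbol\psi_i=(\boldsymbol\Sigma+c\mathbf I)^{-1/2}\boldsymbol\phi_i$. Then $\|\boldsymbol\psi_i\|^2=P_{ii}$ and $\sum_i\boldsymbol\psi_i\boldsymbol\psi_i^\top\preceq\mathbf I$.

We apply the matrix Chernoff bound [17, Thm. 1.1]. For a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, whose mean has norm at most $1/4$, it states that the norm exceeds $1/2$ with probability at most $m(e/4)^{1/(4R)}$. With $R=6\eta$, we get $\sum_{i\in D}\boldsymbol\psi_i\boldsymbol\psi_i^\top\preceq\mathbf I/2$ with probability $1-o(1)$. On this event $\boldsymbol\Sigma_S+c\mathbf I\succeq\frac12(\boldsymbol\Sigma+c\mathbf I)$, and so
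$$\boldsymbol\phi_i^\top(\boldsymbol\Sigma_S+c\mathbf I)^{-1}\boldsymbol\phi_i\le12\eta\qquad\text{for all }i\in D.$$

Now $\min F=c\,\mathbf z^\top(\boldsymbol\Sigma_S+c\mathbf I)^{-1}\mathbf z$ and $\sum_{i\in D}a_i^2\le4\|\mathbf a\|_1^2/m$. Averaging over the signs with Eq. 11,
$$\mathbb E\min F\le96c\eta\|\mathbf a\|_1^2/m,\qquad\mathbb E\Big(\sum_{i\in D}\epsilon_i|a_i|\Big)^2\le8\|\mathbf a\|_1^2/m.$$
By Markov's inequality and $m>d$, an attempt succeeds with probability at least $3/4-o(1)$.

**Total variance** The acceptance test gives $\|\mathbf u\|_1\le\sqrt m\|\mathbf u\|\le20\|\mathbf a\|_1/\Lambda^2$. A thinning thus multiplies $\|\mathbf a\|_1$ by at most $1+21/\Lambda^2$. Each path in the tree meets at most $28\log_2T$ thinnings, so a list covering $h$ rounds always has $\|\mathbf a\|_1=\mathcal O(h)$. Hence $\|\boldsymbol\xi\|^2\le F(\mathbf u)=\mathcal O(\eta\gamma h)$. There are at most $T/h$ lists at each scale $h$, which gives $V=\mathcal O(T\gamma)$.

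**Total cost** Thinning occurs only for $d<h\le\bar h$. At scale $h$, its expected cost per round is
$$\widetilde{\mathcal O}(B_h^2/h)=\widetilde{\mathcal O}\big(h^{2/p-1}d^{2-2/p}\big).$$
This expression is largest at $h=d$ if $p\ge2$ and at $h=\bar h$ if $p<2$. In both cases it equals $\widetilde{\mathcal O}(Q)$.

We store at most $2T/\bar h$ lists at the top scale and one at each other scale. Together they hold $\widetilde{\mathcal O}((T/\bar h)(\bar h/\gamma)^{1/p})=\widetilde{\mathcal O}(n)$ SVs. A thinning changes at most $h$ coefficients, so there are $\widetilde{\mathcal O}(T)$ changes in total.

### C.2 The case $p\ge4$

**The stages** Here explicit inverses are affordable. We use one stage for each $j\ge0$ with $2^j<d^{p-1}$. Stage $j$ receives at most $m=T/2^j$ terms $a_i\boldsymbol\phi_i$, each with $|a_i|\le2^{j+1}L$. New terms enter stage 0.

Write $u=2^{j/(p-1)}\in[1,d)$. Stage $j$ runs its own copy of CASCADE, with $N=\Lambda du$, threshold $N^{1-p}$ in place of $\gamma$, and $\lambda=\nu=mN^{-p}$. A term whose point enters a dictionary stays there. Every other term joins a buffer.

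When the buffer holds $2\lceil N\rceil$ terms, we draw paired signs on it and add
$$\boldsymbol\xi=\mathbf M_0^{-1}\sum_i\epsilon_ia_i\boldsymbol\phi_i,$$
using this stage's $\mathbf M_0$. This vector has mean zero. It differs from $\sum_i\epsilon_ia_i\boldsymbol\phi_i$ by a combination of the stage's dictionary points. Half of the buffered terms therefore vanish. The others double and move to stage $j+1$. At most $T/d^{p-1}=d^2$ terms leave the last stage, and we keep them.

**Total variance** A buffered point has $\rho_i<\max\{N^{1-p},\lambda\}$, since otherwise it would have been inserted. Hence $\rho_i\le N^{1-p}+\min\{\rho_i,\lambda\}$. By Lemma 1(a,b), the scores of the buffered points sum to $\mathcal O(mN^{1-p})$ in expectation.

The operator $\mathbf M_0\succeq\mathbf I$ only grows, so Eq. 11 gives $\mathbb E\|\boldsymbol\xi\|^2\le2\sum_ia_i^2\rho_i$ for each buffer. The variance of stage $j$ is thus $\mathcal O(4^jmN^{1-p})=\mathcal O(T\gamma/\Lambda)$. There are $\mathcal O(\Lambda)$ stages, so $V=\mathcal O(T\gamma)$.

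**Total cost** Since $\min\{1,y\}\le y^{2/(p-1)}$, Lemma 1(c) bounds the sampling time by $\widetilde{\mathcal O}(N^3+m+m\lambda^{-2/(p-1)})$. We have $1/\lambda=\widetilde{\mathcal O}(u^{2p-1}/d)=\widetilde{\mathcal O}(u^{2p-2})$ and $m=Tu^{1-p}$. The sampling time is therefore
$$\widetilde{\mathcal O}(d^6+T+Tu^{5-p})=\widetilde{\mathcal O}(Td),$$
where we used $p\ge4$.

Emptying a buffer takes time $\mathcal O(N^2)$ and changes $\mathcal O(N)$ coefficients. Over the whole run, this amounts to time $\mathcal O(mN)=\widetilde{\mathcal O}(Td)$ and $\mathcal O(m)$ changes. Each stage stores $\mathcal O(N)=\widetilde{\mathcal O}(d^2)$ SVs. This completes the proof of Lemma 2. ∎

## D Proof of Theorem 2: Running time

**Regret** We have $T\gamma/\alpha=d$ and $V=\mathcal O(T\gamma)$. By Eq. 3, the log-determinant in Thm. 1 is $\mathcal O((T/\alpha)^{1/p})=\mathcal O(d)$. The regret bound follows.

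**The sampler** Apply Lemma 1(c) with $m=T$, $N=d$ and $\nu=\alpha/r$. Step 4 acts only if $U_t\le r\tau_t=\rho_t/\nu$, so $\tau_t$ is available whenever it is needed. The expected time is
$$\widetilde{\mathcal O}\Big(d^3+T+\frac{Tr}d\max_{1\le x\le d}x^{3-p}\Big)=\widetilde{\mathcal O}(Td^2/r)=\widetilde{\mathcal O}(TQ).$$

**Evaluating the iterate** We maintain the inner products of $\mathbf b$ with the $\mathcal O(d)$ dictionary points. This costs $\mathcal O(d)$ per coefficient change and $\widetilde{\mathcal O}(n)$ per new dictionary point, or $\widetilde{\mathcal O}(Td)$ in total.

The vector $\mathbf A^{-1}\boldsymbol\phi_t$ is a combination of $\boldsymbol\phi_t$ and the dictionary points, and its coefficients cost $\mathcal O(d^2)$. Thus one evaluation of $\boldsymbol\phi_t^\top\boldsymbol\mu=\mathbf b^\top\mathbf A^{-1}\boldsymbol\phi_t$ costs $\widetilde{\mathcal O}(n)$.

**Sizes of the trackers** Let $X_t$ be adapted Bernoulli variables with conditional means $\pi_t$. The processes $\exp\sum_t(X_t-2\pi_t)$ and $\exp\sum_t(\pi_t/2-X_t)$ are supermartingales. Each of the following bounds therefore holds with probability $1-T^{-2}$:
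$$\sum_tX_t\le2\sum_t\pi_t+2\Lambda,\qquad\sum_t\pi_t\le2\sum_tX_t+4\Lambda.$$
The second bound, with Eq. 5 and Lemma 1(b), gives $\sum_t\tau_t=\mathcal O(d)$. For $p=1$ this holds directly, since $\tau_t\le1/d$. The first bound then shows that step 4 corrects tracker $j$ in $\mathcal O(2^jd)$ rounds.

The SVs of tracker $j$ are the inputs of those rounds and the dictionary points. It thus has $\mathcal O(2^jd)=\mathcal O(n)$ of them. On the exceptional event, steps 1–5 cost $\widetilde{\mathcal O}(T^2)$, which is negligible in expectation.

**Adding the costs** Step 1 has expected cost $\widetilde{\mathcal O}(d+n/r)=\widetilde{\mathcal O}(Q)$ per round. Steps 4 and 5 act in $\mathcal O(rd)$ rounds, at cost $\widetilde{\mathcal O}(n)$ each. Since $r^2d\le T$, their total is $\widetilde{\mathcal O}(r^2dQ)=\widetilde{\mathcal O}(TQ)$. Lemma 2 covers step 6. ∎

**The variant for directional curvature** Let $s=\min\{\sigma L^2,1/2\}$ and remove the trackers. Set $\widetilde y_t=\boldsymbol\phi_t^\top\boldsymbol\mu$ and $\widehat y_t=\mathrm{clip}_C(\widetilde y_t)$. Let $g_t=0$ if $\ell_t'(\widehat y_t)(\widetilde y_t-\widehat y_t)<0$, in which case $\widehat y_t$ minimizes $\ell_t$ on $[-C,C]$. Otherwise let $g_t=\ell_t'(\widehat y_t)$. By Eq. 2, Eq. 7 holds with $s(g_t/L)^2$ in place of $s$.

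In step 5, multiply both $\boldsymbol\phi_t$ and $\widehat y_t$ by $g_t/L$. Lemma 1 still applies to these shorter vectors, and $g_t^2\tau_t=L^2\rho_t/\alpha$. App. B with $\Psi=\frac12\|\boldsymbol\mu-\mathbf w\|_{\mathbf A}^2$ then gives Eq. 4.

Finally, take $\bar h=T$ in App. C.1. The compressor keeps $\widetilde{\mathcal O}(d^2)$ SVs at cost $\widetilde{\mathcal O}(d+d^{3-p})$ per round. Evaluating $\boldsymbol\mu$ in every round brings the cost to $\widetilde{\mathcal O}(d^2)$.

## E Proof of Theorem 3: Lower bounds

**The instance** Let $N$ be a large even integer and let $\varepsilon\le1/20$. The inputs are distinct symbols with independent uniform *colors* $\chi_t\in[N]$, and $\boldsymbol\phi_t=N^{(1-p)/2}\mathbf e_{\chi_t}$. Any $n$ points satisfy
$$d_{\rm eff}(\lambda)\le\min\{N,nN^{1-p}/\lambda\}\le(n/\lambda)^{1/p}.$$
Draw $\boldsymbol\theta\in\{\pm1\}^N$ uniformly subject to $\theta_{2i}=-\theta_{2i-1}$. The comparator $\mathbf w=\boldsymbol\theta/\sqrt N$ predicts $a\theta_{\chi_t}$, where $a=N^{-p/2}$.

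The label $y_t\in\{\pm1\}$ has mean $[\mathbf m_t]_{\chi_t}$, where $\mathbf m_t=\varepsilon\boldsymbol\theta-\mathbf o_t$. The offset $\mathbf o_t$ is a function of the learner's view before round $t$. It lies in
$$\mathcal B=\Big\{\mathbf o\in[-\varepsilon,\varepsilon]^N:\ \sum_co_c=0\Big\},$$
a convex set that contains $\varepsilon\boldsymbol\theta$. The learner's guarantees hold for each choice of colors and of $\boldsymbol\theta$, so they also hold on average.

The *view* consists of the learner's coins, its query answers, the labels received, and the following free information. When a query between distinct points is nonzero, we reveal their common color. When a point has taken part in $\lfloor N/100\rfloor$ queries, we reveal its color. The other points are *hidden*.

**The posterior** Given the view and $\boldsymbol\theta$, the hidden colors form a weighted proper coloring. A zero answer between two hidden points is an edge. A zero answer between a hidden point and a revealed one forbids a color. Each vertex has at most $N/100$ such *constraints*.

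A vertex $i$ whose label is known gives color $c$ the weight $w_i(c)=1+y_i[\mathbf m_i]_c\in[1-2\varepsilon,1+2\varepsilon]$. The current point has unit weights. Call this law $\pi$, and let $\pi^0$ be the same law with all weights equal to one. The law $\pi^0$ depends only on the view.

**Lemma 3.** *In any such coloring, each probability $\pi(\chi_i=c)$ and $\pi^0(\chi_i=c)$ is at most $2/N$, and the two agree up to a factor $e^{\pm10\varepsilon}$. If $i$ has unit weights and $k$ constraints, they agree up to a factor $e^{\pm80\varepsilon k/N}$, and the law of $\chi_i$ under $\pi$ is within $2k/N$ of uniform in $\ell_1$.*

*Proof.* Given all other colors, at least $0.99N$ colors are available at $i$, which gives the bound $2/N$. With unit weights, the conditional law is uniform on at least $N-k$ colors, which gives the $\ell_1$ bound.

For the ratios, we use the recursion of [9] and induction on the number of vertices. If $i$ has neighbors $i_1,i_2,\dots$ and $c$ is not forbidden at $i$, then
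$$\pi(\chi_i=c)\ \propto\ w_i(c)\prod_l\big(1-\pi_{l,c}(\chi_{i_l}=c)\big).$$
Here $\pi_{l,c}$ is the law obtained by deleting $i$ and forbidding $c$ at $i_1,\dots,i_{l-1}$. This does not increase the number of constraints at any vertex.

By induction, passing to unit weights changes each probability in the product by at most $20\varepsilon/N$. It changes the logarithm of the product by at most $40\varepsilon k/N\le0.4\varepsilon$, where $k$ is the number of constraints at $i$. Also $|\ln w_i(c)|\le3\varepsilon$. Normalization at most doubles these changes, which proves both ratio bounds. ∎

**What the learner can predict** Conditioning on one color gives another coloring of the same kind. A query between distinct points, at least one of them hidden, is therefore nonzero with probability at most $2/N$. Together with the forced reveals, $\mathcal O(W/N)$ points are revealed in expectation.

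At prediction time, let $u_t=1$ if point $t$ is revealed. Otherwise let $u_t=k_t/N$, where $k_t$ is its number of constraints. Then $u_t\le1$ and $\mathbb E\sum_tu_t=\mathcal O(W/N)$.

Let $\boldsymbol\pi_t$ and $\boldsymbol\pi_t^0$ be the two laws of $\chi_t$ at that time. The mean of $y_t$ given the view and $\boldsymbol\theta$ is $\bar y_t=\boldsymbol\pi_t^\top\mathbf m_t$. The entries of $\mathbf m_t$ sum to zero, so Lemma 3 gives
$$|\bar y_t|=\mathcal O(\varepsilon u_t),\qquad|\bar y_t-\mathbf m_t^\top\boldsymbol\pi_t^0|=\mathcal O(\varepsilon^2u_t).\tag{12}$$

**What the learner can learn** Compare the law of the view given $\boldsymbol\theta$ with its law when all labels are fair coins. In the latter case the posterior is $\pi^0$. We apply the chain rule to the KL divergence and bound each term by the $\chi^2$ divergence.

- A query involving a hidden point contributes $\mathcal O(\varepsilon^2/N)$. Its nonzero outcomes have total probability at most $2/N$ under both laws, and their likelihood ratios lie within $e^{\pm20\varepsilon}$.
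- A forced reveal contributes $\mathcal O(\varepsilon^2)$.
- The label $y_t$ contributes at most $\bar y_t^2=\mathcal O(\varepsilon^2u_t)$.

The reference law does not depend on $\boldsymbol\theta$, so
$$I(\boldsymbol\theta;\text{view})=\mathcal O(\varepsilon^2W/N).\tag{13}$$

We now measure *gains* relative to predicting zero. Under the squared loss, predicting $z$ gains $2zy_t-z^2$. The regret is the comparator's gain minus the learner's.

**The linear bound** Take $\mathbf o_t=\mathbf 0$ and $\varepsilon=a$. The comparator's expected gain is $Ta^2$. By Eq. 12, the learner's is at most $\mathbb E\sum_t\bar y_t^2=\mathcal O(a^2W/N)$. Let $N$ be the largest even integer with $Ta^2\ge2\kappa d$, so that $N=\Theta(d)$. The learner must gain at least $Ta^2/2$, and hence $W=\Omega(Td)$.

**The superlinear bound** Let $p<2$. The adversary subtracts the learner's bets from the label means. With $\Pi_{\mathcal B}$ the Euclidean projection, it sets
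$$\mathbf o_1=\mathbf 0,\qquad\mathbf o_{t+1}=\Pi_{\mathcal B}\big(\mathbf o_t+\tfrac12\widehat y_t\boldsymbol\pi_t^0\big).$$
Since $\varepsilon\boldsymbol\theta\in\mathcal B$, we have $\|\mathbf m_{t+1}\|^2\le\|\mathbf m_t\|^2-\widehat y_t\mathbf m_t^\top\boldsymbol\pi_t^0+\widehat y_t^2/4$. Summing gives
$$\sum_t2\widehat y_t\mathbf m_t^\top\boldsymbol\pi_t^0\le2\varepsilon^2N+\frac12\sum_t\widehat y_t^2.$$
By Eq. 12, the learner's expected gain is at most
$$2\varepsilon^2N+2\,\mathbb E\sum_t(\bar y_t-\mathbf m_t^\top\boldsymbol\pi_t^0)^2=2\varepsilon^2N+\mathcal O(\varepsilon^4W/N).$$

Suppose that $W\le c_1N^2/\varepsilon^2$ for a small enough absolute constant $c_1$. Then this gain is at most $3\varepsilon^2N$, and the information in Eq. 13 is at most $N/16$.

For each fixed $\mathbf o\in\mathcal B$, the variable $\boldsymbol\theta^\top\mathbf o$ is centered and sub-Gaussian with variance proxy $v=2N\varepsilon^2$. By [18, Lemma 1],
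$$\mathbb E\,\boldsymbol\theta^\top\mathbf o_t\le\sqrt{2v\,I(\boldsymbol\theta;\mathbf o_t)}\le\varepsilon N/2.$$
The color $\chi_t$ is independent of $(\boldsymbol\theta,\mathbf o_t)$. The comparator's expected gain in round $t$ is therefore $2a\,\mathbb E\,\boldsymbol\theta^\top\mathbf m_t/N-a^2\ge a\varepsilon-a^2$. Choosing $\varepsilon=Ta/(6N)$ gives
$$\mathbb E R_T\ge Ta\varepsilon-3\varepsilon^2N-Ta^2=\frac{T^2}{12N^{p+1}}-Ta^2.$$

Let $N$ be the largest even integer for which the first term on the right is at least $2\kappa d$. Then $N=\Theta(d^{(2p+1)/(p+1)})$, $\varepsilon^2=\Theta(d/N)=o(1)$ and $Ta^2=o(d)$. The regret exceeds $\kappa d$, a contradiction. Hence
$$W=\Omega(N^2/\varepsilon^2)=\Omega(N^3/d)=\Omega\big(Td^{\,1+p(2-p)/(1+p)}\big).$$
For $p\ge2$, this bound follows from the linear one. This proves part 1.

**Losses that are not uniformly smooth** Take $\mathbf o_t=\mathbf 0$, $\varepsilon=1/20$ and $\ell_t(z)=(z-y_t)^2+\psi(z)$. Here $\psi$ is convex, differentiable and 2-Lipschitz, vanishes on $[-a,a]$, and satisfies $\psi(z)\ge2(|z|-2a)$. These losses belong to the class in part 2.

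The learner's conditional gain in round $t$ is at most $\sup_z\,(2|z||\bar y_t|-\psi(z))\le4a|\bar y_t|$. By Eq. 12, its total expected gain is $\mathcal O(aW/N)$. The comparator gains $T(a/10-a^2)\ge Ta/20$.

Let $N$ be the largest even integer with $Ta\ge40\kappa d$, so that $N=\Theta(d^2)$. The learner must gain at least $Ta/40$, and hence $W=\Omega(Td^2)$. ∎
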